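# Optimal errors in testing a hypothesis about the correlation function of a Gaussian stationary process on an interval of lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the hypothesis that the correlation function of a centered Gaussian stationary process equals $\rho_0$ on an interval $[a,b]$, with nothing assumed at other lags; in discrete time $a=0$. The alternative has correlation function $\rho$ and a positive continuous spectral density, of power decay if time is continuous. We study the least error of the first kind at which a given power is attainable from a trajectory of length $T$. If $\rho_0-\rho$ coincides on $[a,b]$ with the Fourier transform of a symmetric positive measure with $r$ atoms, and with no fewer, this error has exact order $T^{-r/2}(\ln T)^k$ for an explicit integer $k$. Apart from one case in discrete time, we also find the constant. For $a=0$ the error is exponentially small if $\rho_0-\rho$ is not nonnegative definite, and stretched exponential for a class of smooth positive definite differences in continuous time. One sequential criterion, independent of the alternative, attains all these rates.

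*2020 Mathematics Subject Classification.* Primary 62M07, 60G15; Secondary 62M15, 62L10.

*Key words and phrases.* Correlogram, periodogram, positive definite extension, composite hypothesis, sequential criterion.

## 1. Introduction

Criteria for hypotheses about the correlation function of a Gaussian stationary process are usually derived from estimates for the correlogram; see Buldygin and Kozachenko [2]. Kozachenko and Fedoryanich [1] estimated its deviation uniformly in the lag and in the length of observation. This gave them a sequential criterion for the hypothesis

$$H:\quad\text{the correlation function equals }\rho_0(\tau)\text{ for }a\le\tau\le b .$$

A related criterion is due to Kozachenko and Troshki [3]. For weakly dependent time series, Xiao and Wu [4] developed asymptotic simultaneous inference on covariances, and Ge and Liu [5] developed asymptotic sequential inference.

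The critical values in [1] involve integrals of the whole spectral density, which $H$ does not determine. The hypothesis is composite, since every positive definite extension of $\rho_0$ satisfies it. We ask how well $H$ can be tested if the level must hold for all extensions. To our knowledge the optimal errors in this problem have not been determined before.

One might expect them to be exponentially small, as they are for two fixed spectral densities (Bercu, Gamboa and Rouault [6]) and in robust detection (Zhang and Poor [7]). For independent identically distributed observations, a sequential criterion of power one requires a positive Kullback–Leibler distance from the hypothesis (Ram and Ramdas [8]). The present problem behaves differently.

Let $\alpha_T$ be the least error of the first kind of a criterion that uses a trajectory of length $T$ and has power $\beta\in(0,1)$ against a given alternative. The spectral density of the alternative is assumed continuous and of order $(1+|\lambda|)^{-p}$, $p>1$. In discrete time we take $a=0$. Let $\Delta\not\equiv0$ be $\rho_0$ minus the correlation function of the alternative, on $[a,b]$. We prove the following.

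1. If $\Delta$ is the Fourier transform of a symmetric positive measure with finitely many atoms, then $\alpha_T\asymp T^{-r/2}(\ln T)^k$. Here $r$ is the least possible number of atoms, and $k$ is the largest number of pairs $\pm\lambda$ in such a measure with $r$ atoms. We find the constant unless time is discrete, $b$ is even and $r=b+1$. If no such measure exists, $\alpha_T$ decays faster than every power of $T$.
2. If $a=0$ and $\Delta$ is not nonnegative definite, then $\alpha_T\le e^{-cT}$. In discrete time this is the only other case.
3. If time is continuous, $a=0$, and $\Delta$ has a spectral density of order $(1+|\lambda|)^{-p-s}$ with $s>1/2$, then $\alpha_T=\exp\{-T^{1/(2s)+o(1)}\}$.

We also construct one sequential criterion that attains all these rates.

For example, let time be discrete, let $H$ state that the variance is $1$ and the next $b$ correlations vanish, and let the alternative be white noise of variance $\sigma^2$. For $\sigma^2>1$ the error is exponentially small. For $\sigma^2<1$ and odd $b$,

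$$\alpha_T\sim\beta\left(\frac{(b+1)\sigma^2}{2(1-\sigma^2)}\cdot\frac{\ln T}{T}\right)^{(b+1)/2}.$$

In continuous time, let $\rho_0(\tau)=e^{-\vartheta_0\tau}/(2\vartheta_0)$ on $[0,b]$, and let the alternative be the Ornstein–Uhlenbeck process with $\vartheta$ in place of $\vartheta_0$. Then $\ln(1/\alpha_T)\asymp T$ for $\vartheta<\vartheta_0$, while $\ln(1/\alpha_T)=T^{1/4+o(1)}$ for $\vartheta>\vartheta_0$.

The slow rates arise because a process satisfying $H$ may carry the part $\Delta$ of its correlation in a few harmonics. Their amplitudes are drawn only once and may all happen to be too small to be seen. The main work is to show that no other extension of $\rho_0$ imitates the alternative better.

Spectral measures concentrated at single frequencies were used as unfavorable cases for regression tests by Preinerstorfer and Pötscher [9]. We also use Carathéodory's theorem [10], the truncated second moment method of signal detection [11], Turán's inequality [12], and standard facts on Gaussian measures [13, 14].

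## 2. Estimates for the distribution of the periodogram of a Gaussian stationary process

Let $\xi$ be a real centered Gaussian stationary process. In continuous time it is assumed measurable and mean-square continuous. In discrete time, integrals over time are sums, $\int_0^T$ means $\sum_{t=0}^{T-1}$, lags are integers, and frequencies are taken modulo $2\pi$ with $|\lambda|\le\pi$.

For a finite symmetric measure $G$ put $\rho_G(\tau)=\int e^{i\lambda\tau}G(d\lambda)$. We write $\mathsf P_G,\mathsf E_G$ when $G$ is the spectral measure of $\xi$, and $\rho_f,\mathsf P_f,\mathsf E_f$ when $G$ has density $f$. A frequency is called *real* if $\lambda=-\lambda$. Thus the real frequencies are $0$ and, in discrete time, $\pi$. Throughout, $T$ is large, and the constants $c,C$ depend neither on $T$ nor on the variable measure $G$.

**Definition 2.1.** A spectral density $f$ is *regular* if it is continuous and $f(\lambda)\asymp(1+|\lambda|)^{-p}$ for some $p>1$. In discrete time this means that $f$ is continuous and positive.

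Fix a smooth function $w\ge0$ with compact support in $(0,1)$ and $\int w^2=1$. The number $c_w=(\int w)^2$ can be made arbitrarily close to $1$. Let $w_T(t)$ be the positive multiple of $w(t/T)$ for which $2\pi\int w_T^2\,dt=1$. Put

$$D(\lambda)=\int_0^Tw_T(t)e^{-i\lambda t}dt,\qquad J(\lambda)=\int_0^Tw_T(t)\xi(t)e^{-i\lambda t}dt .$$

The tapered periodogram and correlogram are

$$I(\lambda)=|J(\lambda)|^2,\qquad\hat\rho_T(\tau)=\int I(\lambda)\cos\lambda\tau\,d\lambda .$$

For every $q$,

$$\int|D|^2d\lambda=1,\qquad2\pi D(0)^2\sim c_wT,\qquad|D(\lambda)|\le C_qT^{1/2}(1+T|\lambda|)^{-q}.\tag{1}$$

Moreover,

$$\mathsf E_GJ(\lambda)\overline{J(\lambda')}=\int D(\lambda-x)\overline{D(\lambda'-x)}\,G(dx).\tag{2}$$

Hence $\mathsf E_GI=|D|^2*G$, and $\mathsf E_G\hat\rho_T(\tau)=\rho_G(\tau)(1+O(T^{-2}))$ for bounded $\tau$. Since $J$ is Gaussian,

$$\mathsf E(I(\lambda)-y)_+\le C_q(\mathsf EI(\lambda))^{q+1}y^{-q},\qquad y>0.\tag{3}$$

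The correlogram need not concentrate when $G$ is arbitrary. It does concentrate once the periodogram is truncated.

**Lemma 2.1.** *Let $\omega$ be a real measurable function with $|\omega|\le1$, let $\theta>0$, and put $Y=\int\omega\min(I,\theta)\,d\lambda$. For every $G$ and $x>0$,*

$$\mathsf P_G\{|Y-\mathsf E_GY|>x\}\le2\exp\Big\{-\frac{x^2}{8\theta\sigma^2}\Big\},\qquad\sigma^2=\int(|\omega|*|D|)^2dG\le\frac{C\rho_G(0)}T .$$

*Proof.* The unit ball of the Cameron–Martin space consists of functions $h(t)=\int e^{ixt}u(x)G(dx)$ with $\int|u|^2dG\le1$. Adding $h$ to $\xi$ changes $J(\lambda)$ by $\int D(\lambda-x)u(x)G(dx)$. The function $z\mapsto\min(|z|^2,\theta)$ has Lipschitz constant $2\sqrt\theta$. So $Y$ changes by at most

$$2\sqrt\theta\int(|\omega|*|D|)\,|u|\,dG\le2\sqrt\theta\,\sigma\,\|u\|_{L_2(G)} .$$

The Gaussian concentration inequality [13] gives the estimate. Finally, $\int|D|\le CT^{-1/2}$ by (1). $\square$

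**Lemma 2.2.** *Fix an integer $n$ and $R\ge1$. Let $U_1,\dots,U_n$ be intervals of length at most $R/T$, at mutual distances at least $1/(RT)$. For $T\ge T_0(n,R)$, every $G$ and every $y>0$,*

$$\mathsf P_G\{\sup I\le y\}\le C(n,R)\prod_{j=1}^n\Big(\frac{y}{T\,G(U_j)}\Big)^{1/2}.$$

*Proof.* Take $\lambda_j\in U_j$. Let $\Gamma$ be the Hermitian covariance matrix of the $J(\lambda_j)$, and put $A(x)=(D(\lambda_i-x_j)/D(0))_{i,j\le n}$. By (2) and Andréief's identity, for disjoint sets $U_j'$,

$$\det\Gamma=\frac{D(0)^{2n}}{n!}\int|\det A(x)|^2\prod_jG(dx_j)\ge D(0)^{2n}\inf_{x_j\in U_j'}|\det A(x)|^2\prod_jG(U_j').\tag{4}$$

We claim that $\det A(\lambda_1,\dots,\lambda_n)\ge c(n,R)>0$ for large $T$. From any sequence of configurations with $T\to\infty$, choose a subsequence along which all $T(\lambda_i-\lambda_j)$ converge in $[-\infty,\infty]$. By (1) the matrix converges to a block diagonal one. Each block is the Gram matrix of distinct exponentials for the weight $w/\int w$, so it is nonsingular. This proves the claim.

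The entries of $A(x)$ are bounded by $1$ and have Lipschitz constant $T$. Therefore $|\det A(x)|\ge c/2$ if all $|x_j-\lambda_j|\le\kappa/T$, for some $\kappa=\kappa(n,R)>0$. Choose subintervals $U_j'\subset U_j$ of length at most $\kappa/T$ with $G(U'_j)\ge c'G(U_j)$, and take $\lambda_j\in U_j'$. Then (4) gives $\det\Gamma\ge c''\prod_jTG(U_j)$.

Now $\det\Gamma$ is the squared norm of the exterior product $J(\lambda_1)\wedge\dots\wedge J(\lambda_n)$. Expand each factor into real and imaginary parts. For some choice of one part from each factor, the resulting real Gaussian vector has covariance determinant at least $4^{-n}\det\Gamma$. On the event in question this vector lies in $[-\sqrt y,\sqrt y]^n$. Bounding its density by its value at zero completes the proof. $\square$

**Lemma 2.3.** *Let $f$ be regular, $0<\varepsilon<1/10$, and let $\lambda$ be a nonreal frequency. For sufficiently large $L$, the $\mathsf P_f$-probability of each of the following events tends to $1$:*

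1. *$\sup I\le L\ln T$ and $\sup_{|x|\le T}I(x)/f(x)\le L\ln T$;*
2. *$\sup_{0\le\tau\le b}|\hat\rho_T(\tau)-\rho_f(\tau)|\le T^{-1/2+\varepsilon}$;*
3. *$I(x)\le(\frac12+5\varepsilon)f(\lambda)\ln T$ whenever $|x-\lambda|\le T^{-1/2+3\varepsilon}$.*

*The values of $J/\sqrt f$ at the real frequencies converge in law to independent standard normal variables.*

*Proof.* The last assertion follows from (1) and (2). These formulas and their analogues for the taper $tw(t)$ also give $\mathsf E|J(x)|^2\le Cf(x)$ and $\mathsf E|J'(x)|^2\le CT^2f(x)$. For an interval $U\ni x$ with $|U|\le1$, Minkowski's inequality yields

$$\big\|\sup_U|J-J(x)|\big\|_{L_q(\mathsf P)}\le CT|U|\sqrt{qf(x)},\qquad q\ge2.\tag{5}$$

If $|U|=1/T$, it follows that $\mathsf P\{\sup_UI>yf(x)\}\le Ce^{-cy}$. Summing over a cover by such intervals proves 1), since $1/f(x)\ge c(1+|x|)^p$.

For 2), apply Lemma 2.1 with $\omega(x)=\cos x\tau$ and $\theta=T^\varepsilon$. On the event in 1) we have $Y=\hat\rho_T(\tau)$, and $\mathsf EY=\rho_f(\tau)+O(T^{-1})$ by (3). A deviation of $Y$ by $T^{-1/2+\varepsilon}/2$ has probability at most $2\exp\{-cT^\varepsilon\}$. This handles any grid of lags of polynomial size. Put $\eta=\min(1,(p-1)/2)$. Then

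$$|\hat\rho_T(\tau)-\hat\rho_T(\tau')|\le2|\tau-\tau'|^\eta\int|x|^\eta I(x)\,dx,$$

where the integral has bounded mean, and $\rho_f$ is also Hölder of order $\eta$. So a grid of mesh $T^{-1/\eta}$ suffices.

For 3), take a grid of mesh $T^{-1-\varepsilon}$, which has $O(T^{1/2+4\varepsilon})$ points. By (5), the largest oscillation of $J$ between neighboring points tends to zero in probability. The covariance matrix of $(\operatorname{Re}J(x),\operatorname{Im}J(x))$ tends uniformly to $f(\lambda)/2$ times the identity. Hence $\mathsf P\{I(x)>y\}\le\exp\{-y/(f(\lambda)+o(1))\}$, and we sum over the grid. $\square$

## 3. Estimates for the distance between distributions of Gaussian stationary processes

In this section $f$ is regular, processes are observed on $[0,T]$, and $K$ denotes the Kullback–Leibler divergence. Let $\chi$ be a smooth real function with compact support, equal to $1$ on $[0,1]$. The Fourier transform $\chi_T$ of $\chi(t/T)$ satisfies

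$$|\chi_T(x)|\le C_qT(1+T|x|)^{-q}.\tag{6}$$

**Lemma 3.1.** *Let $G(d\lambda)=g\,d\lambda+\mu(d\lambda)$, where $g\ge c_0f$ with $c_0>0$, and $\mu$ is a symmetric positive measure with $n\ge0$ atoms. Put $X=T\int(g/f-1)^2d\lambda$ and $Z=T\int f^{-1}d\mu$. Then*

$$K(\mathsf P_f\,\|\,\mathsf P_G)\le CX+Cn\ln(2+X+Z),\qquad C=C(f,c_0).$$

*Proof.* By mean-square continuity it suffices to consider finitely many times $t\in[0,T]$. Let $\mathcal L\subset L_2(f\,d\lambda)$ be spanned by the corresponding functions $e^{i\lambda t}$. Each $u\in\mathcal L$ is reproduced by convolution with a kernel of modulus $|\chi_T|/2\pi$. By (6) and the Cauchy–Schwarz inequality, $|u(\lambda)|^2\le CT\|u\|^2/f(\lambda)$. Hence an orthonormal basis $(u_j)$ of $\mathcal L$ satisfies

$$f(\lambda)\sum_j|u_j(\lambda)|^2\le CT.\tag{7}$$

On $\mathcal L$ write $\int|u|^2dG=\langle(1+A+B)u,u\rangle$. Here $A$ is the compression of multiplication by $g/f-1$, and $B\ge0$ corresponds to $\mu$ and has rank at most $n$. By (7), $\|A\|_{HS}^2\le CX$ and $\operatorname{tr}B\le CZ$.

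Let $a_j$ and $x_j$ be the eigenvalues of $A$ and $A+B$ in decreasing order. All are at least $c_0-1$, and

$$K=\tfrac12\sum_j\Big(\ln(1+x_j)-\frac{x_j}{1+x_j}\Big).$$

Each of the first $n$ terms is at most $C\ln(2+X+Z)$. For $j>n$ we have $a_j\le x_j\le a_{j-n}$, and the $j$th term is at most $Cx_j^2$. These terms sum to at most $CX$. $\square$

**Lemma 3.2.** *Fix an integer $m\ge p+1$. For every real even $v\in C^m[-b-1,b+1]$ there is a real even function $v^\sharp$ such that*

$$\int e^{i\lambda\tau}v^\sharp(\lambda)\,d\lambda=v(\tau)\quad(|\tau|\le b),\qquad|v^\sharp(\lambda)|\le\frac{C\|v\|_{C^m}f(\lambda)}{1+|\lambda|}.$$

*Proof.* Multiply $v$ by a smooth even cutoff equal to $1$ on $[-b,b]$ and take the inverse Fourier transform. In continuous time, integrate by parts $m$ times. In discrete time the bound is immediate. $\square$

Let $\|\cdot\|$ now denote the Cameron–Martin norm of $\mathsf P_f$. Part 1) of the next lemma is classical in regression theory [14], and part 2) uses the method of [11].

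**Lemma 3.3.** *1) The Gram matrix of the functions $h_\lambda(t)=(2\pi f(\lambda)/T)^{1/2}\cos\lambda t$, indexed by the real frequencies, tends to the identity.*

*2) Let $\lambda$ be nonreal, $0<\varepsilon<1$, $M=\lfloor T^{1/2}/\ln T\rfloor$, and*

$$h_{\lambda,u,z}(t)=(4\pi f(\lambda)/T)^{1/2}\operatorname{Re}\big(ze^{i(\lambda+u/T)t}\big),\qquad z\in\mathbb C.$$

*Let $\xi$ have law $\mathsf P_f$, and let $u$ be independent of $\xi$ and uniform on $\{1,\dots,M\}$. Then the total variation distance between the laws of $\xi+h_{\lambda,u,z}$ and $\xi$ tends to zero, uniformly in $|z|^2\le(1-\varepsilon)\ln T$.*

*Proof.* If $h$ has an extension from $[0,T]$ with Fourier transform $\tilde h$, then

$$\|h\|^2\le(2\pi)^{-2}\int|\tilde h|^2f^{-1}d\lambda.\tag{8}$$

Extend trigonometric sums by multiplying them by $\chi(t/T)$, where $\int\chi^2$ is arbitrarily close to $1$. By (6) and the continuity of $f$,

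$$\Big\|\sum y_\lambda h_\lambda\Big\|^2\le(1+o(1))|y|^2,\qquad\|h_{\lambda,u,z}\|^2\le(1+o(1))|z|^2 .$$

The linear functional $\sum y_\lambda J(\lambda)/\sqrt{f(\lambda)}$ has variance $(1+o(1))|y|^2$. Its value at $\sum y_\lambda h_\lambda$ is $(\sqrt{c_w}+o(1))|y|^2$. Since $c_w$ can be taken close to $1$, this gives the matching lower bound and proves 1).

For 2), write $h_u=h_{\lambda,u,z}$, so that $\|h_u\|^2\le2(1-\varepsilon/2)\ln M$. By (6),

$$\Big|\sum_uc_u\chi_T(x-\lambda-u/T)\Big|^2\le CT\sum_u|c_u|^2\,|\chi_T(x-\lambda-u/T)|.$$

Together with (8), this shows that the Gram matrix of the $h_u$ has norm at most $C\ln M$. Thus, for each $u$, at most $C\ln^4M$ indices $v$ satisfy $|\langle h_u,h_v\rangle|>1/\ln M$.

Let $\ell_u$ be the density of the law of $\xi+h_u$ with respect to $\mathsf P_f$, and put $\ell_u'=\ell_u\mathbf 1\{\ell_u\le M^{1-\varepsilon/4}\}$. Under the shifted law, $\ln\ell_u$ is normal with mean $\|h_u\|^2/2$ and variance $\|h_u\|^2$. Therefore $\mathsf E_f(\ell_u-\ell_u')\to0$ uniformly. Also,

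$$\mathsf E_f\ell'_u\ell'_v\le\min\{e^{\langle h_u,h_v\rangle},M^{1-\varepsilon/4}\}.$$

It follows that

$$\mathsf E_f\Big(M^{-1}\sum_u\ell_u'\Big)^2\le e^{1/\ln M}+CM^{-\varepsilon/4}\ln^4M\to1 .$$

Hence $M^{-1}\sum\ell'_u\to1$ in $L_2$, and $M^{-1}\sum\ell_u\to1$ in $L_1$. $\square$

## 4. Estimates for the errors of criteria for a hypothesis about the correlation function

Let $0\le a<b$ in continuous time. In discrete time let $a=0$ and let $b\ge0$ be an integer. Denote by $\mathcal G_0$ the set of all spectral measures $G$ with $\rho_G=\rho_0$ on $[a,b]$, and assume that it is nonempty. Let $f$ be regular, and suppose that $\Delta=\rho_0-\rho_f$ is not identically zero on $[a,b]$.

**Definition 4.1.** A *criterion* is a measurable function $\varphi$ of the trajectory on $[0,T]$ with values in $[0,1]$, giving the probability of rejecting $H$. For $0<\beta<1$ put

$$\alpha_T=\inf\Big\{\sup_{G\in\mathcal G_0}\mathsf E_G\varphi:\ \mathsf E_f\varphi\ge\beta\Big\}.$$

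**Definition 4.2.** A *representation* of $\Delta$ is a symmetric positive measure $\mu$ with finite support such that $\rho_\mu=\Delta$ on $[a,b]$. The *rank* $r$ is the least number of atoms in a representation, and $r=\infty$ if there is none. A representation with $r$ atoms is *minimal*. We denote by $k$ the largest number of pairs $\pm\lambda$ of nonreal atoms in a minimal representation.

**Remark 4.1.** In continuous time there is at most one representation, because exponentials are linearly independent on $[a,b]$.

In discrete time, $r<\infty$ exactly when the matrix $(\Delta(|i-j|))_{i,j=0}^b$ is nonnegative definite, and then $r$ is its rank. For a singular matrix this is Carathéodory's theorem [10], which also gives uniqueness of the representation. A nonsingular matrix has an autoregressive extension. In the variable $\cos\lambda$, apply to its spectral measure the Gauss quadrature if $b$ is odd and the Gauss–Radau quadrature if $b$ is even. This gives $r=b+1$ and $k=\lfloor(b+1)/2\rfloor$. For odd $b$, the Gauss quadrature is the only minimal representation with $k$ pairs.

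Thus the minimal representation with $k$ pairs is unique unless time is discrete, $b$ is even and $r=b+1$.

The next lemma describes the processes in $H$ that can imitate the alternative with polynomially small probability. For fixed $L$ put

$$A_T(\delta)=\Big\{\sup I\le L\ln T,\ \ \sup_{0\le\tau\le b}|\hat\rho_T(\tau)-\rho_f(\tau)|\le\delta\Big\}.$$

**Lemma 4.1.** *Fix $q_0>0$ and $0<\varepsilon<1/10$. Along a sequence $T\to\infty$, let $\delta_T\to0$ and $G_T\in\mathcal G_0$ satisfy $\mathsf P_{G_T}(A_T(\delta_T))\ge T^{-q_0}$. Then $r<\infty$.*

*Suppose in addition that*

$$\mathsf P_{G_T}(A_T(\delta_T))\ge T^{-r/2}/\ln T.\tag{9}$$

*Then, along a subsequence, there are a minimal representation $\mu$ and frequencies $\lambda_T$, $\lambda\in\operatorname{supp}\mu$, with the following properties.*

1. *We have $(-\lambda)_T=-\lambda_T$, $\lambda_T=\lambda$ for real $\lambda$, and $|\lambda_T-\lambda|\le C(\delta_T+T^{-1/2+2\varepsilon})$.*
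2. *Let $\zeta_T\in\mathbb R^r$ consist of $J(\lambda)$ for each real atom and of $\sqrt2\operatorname{Re}J(\lambda_T)$, $\sqrt2\operatorname{Im}J(\lambda_T)$ for each pair. Under $\mathsf P_{G_T}$ its density is at most*
$$(1+o(1))\prod_{\lambda\in\operatorname{supp}\mu}(c_wT\mu\{\lambda\})^{-1/2}.$$

*Proof.* Write $G=G_T$, $S=\rho_G(0)$ and $\theta=T^\varepsilon$. If $a>0$, we do not yet know that $S$ is bounded.

*Step 1. The large part of the spectrum lies in boundedly many intervals.* Consider the symmetric Borel set

$$\Omega=\{x:\ G([x-1/T,x+1/T])>\theta/T\}.$$

If $\Omega$ contains $n$ points at mutual distances at least $3/T$, Lemma 2.2 bounds the probability of $A_T(\delta_T)$ by $C(\theta^{-1}\ln T)^{n/2}$. This is impossible for a fixed $n>2q_0/\varepsilon$. Hence $\Omega$ is covered by fewer than $n$ intervals of length $6/T$.

Let $G_1$ and $G_2$ be the restrictions of $G$ to $\Omega$ and its complement, and put $g_i=|D|^2*G_i$. Every interval of length $1/T$ has $G_2$-measure at most $\theta/T$. So $g_2\le C\theta$ by (1).

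*Step 2. The truncated correlogram estimates $\rho_{G_2}$.* Put $E(x)=|\mathsf E_G\min(I(x),\theta^2)-g_2(x)|$. We always have $E\le C\theta^2$. Where $g_1\le\theta$, inequality (3) gives $E\le g_1+C_q(g_1+g_2)\theta^{-q}$. Where $g_1>\theta$, we have $E\le C\theta g_1$.

The $T^{-1/2}$-neighborhood of $\Omega$ has length $O(T^{-1/2})$. By (1), the integral of $g_1$ outside it is at most $CS/T$. Taking $q$ large, we get

$$\int E(x)\,dx\le C(1+S)T^{-1/2+2\varepsilon}.$$

Fix $\tau\in[0,b]$ and put $Y=\int\cos(x\tau)\min(I(x),\theta^2)\,dx$. By Lemma 2.1, $Y$ is within $(1+S)T^{-1/2+2\varepsilon}$ of its mean except with probability $2\exp\{-cT^{2\varepsilon}\}$. This is smaller than the probability of $A_T(\delta_T)$, on which $Y=\hat\rho_T(\tau)$. Therefore

$$\sup_{0\le\tau\le b}|\rho_{G_2}(\tau)-\rho_f(\tau)|\le\eta_T:=\delta_T+C(1+S)T^{-1/2+2\varepsilon}.\tag{10}$$

Since $G\in\mathcal G_0$, it follows that

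$$\sup_{a\le\tau\le b}|\rho_{G_1}(\tau)-\Delta(\tau)|\le\eta_T.\tag{11}$$

*Step 3. Passage to a representation.* Move the mass of $G_1$ to the centers of the covering intervals. This gives a measure $\nu_T$ with fewer than $n$ atoms and changes $\rho_{G_1}$ by $O(S/T)$ on $[0,b]$.

If $a=0$, then $S=\rho_0(0)$. If $a>0$, we use Turán's inequality [12]: a sum $P$ of at most $n$ terms $c_je^{ix_j\tau}$ with real $x_j$ satisfies

$$\max_{[0,b]}|P|\le\big(Cb/(b-a)\big)^{n-1}\max_{[a,b]}|P|.$$

Applied to $\rho_{\nu_T}$, it gives $\rho_{G_1}(0)\le C(1+\eta_T)$. By (10), the same holds for $\rho_{G_2}(0)$. Thus $S\le C+o(S)$, and $S$ is bounded in all cases.

Pass to a subsequence along which the masses of the atoms of $\nu_T$ converge and each position converges or tends to infinity. Then $G_1$ converges vaguely to a symmetric measure $\mu$ with finite support. By (11), the contribution of the escaping atoms to $\rho_{\nu_T}$ converges uniformly on $[a,b]$ to $\Delta-\rho_\mu$. Such atoms occur only in continuous time, and their contribution tends weakly to zero in $L_2[a,b]$. Hence $\rho_\mu=\Delta$ on $[a,b]$, and $r<\infty$.

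*Step 4. Under (9) there are exactly $r$ harmonics.* For each atom $\lambda$ of $\mu$, some covering interval $U_\lambda$ tends to $\lambda$ and has $G$-measure at least $c$. If there were $r+1$ atoms, Lemma 2.2 would give the bound $C(T^{-1}\ln T)^{(r+1)/2}$, contrary to (9). So $\mu$ is minimal.

If a point of $\Omega$ were at distance more than $2/T$ from all the $U_\lambda$, the same lemma would give the bound $C(T^{-1}\ln T)^{r/2}(\theta^{-1}\ln T)^{1/2}$. This also contradicts (9). Thus $G_1=\sum_\lambda G^\lambda$, where $G^\lambda$ is carried by an interval of length $10/T$ near $\lambda$ and has total mass $m_{\lambda,T}\to\mu\{\lambda\}$.

Rescale these intervals by $T$ and pass to a subsequence along which the rescaled measures converge. If one of the limits had two points in its support, we would again have $r+1$ intervals of measure at least $c$ to which Lemma 2.2 applies. So each limit is a point mass. There are therefore $\lambda_T\to\lambda$ and $\kappa_T\to0$ such that

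$$G^\lambda([\lambda_T-\kappa_T/T,\ \lambda_T+\kappa_T/T])\to\mu\{\lambda\}.\tag{12}$$

Since $G_1$ is symmetric, we can take $(-\lambda)_T=-\lambda_T$, and $\lambda_T=\lambda$ for real $\lambda$.

*Step 5. Conclusion.* By (11), $\sum m_{\lambda,T}e^{i\lambda_T\tau}-\rho_\mu(\tau)=O(\eta_T)$ on $[a,b]$. Regard the sum as a smooth function of $r$ real parameters: the masses of the real atoms, and the masses and positions of the pairs. Up to nonzero factors, its partial derivatives at $\mu$ are the functions $\cos\lambda\tau$ and, for pairs, $\tau\sin\lambda\tau$.

These functions are linearly independent on $[a,b]$. In continuous time this is clear. In discrete time it follows from Hermite interpolation in the variable $\cos\lambda$, since $r\le b+1$. The differential is thus injective, so $|\lambda_T-\lambda|\le C\eta_T$. This proves 1).

Apply (4) to the points $\lambda_T$ and the intervals in (12). On these intervals $A(x)$ tends uniformly to the identity, so $\det\Gamma\ge(1-o(1))\prod_\lambda D(0)^2\mu\{\lambda\}$. The vectors $\zeta_T$ and $(J(\lambda_T))_\lambda$ differ by a unitary transformation. Hence the density of $\zeta_T$ is at most $(2\pi)^{-r/2}(\det\Gamma)^{-1/2}$, and 2) follows from (1). $\square$

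Let $B_T(\delta)$ be the intersection of $A_T(\delta)$ with the event that $I\le L$ at the real frequencies.

**Corollary 4.1.** *Fix $L$. If $r<\infty$, there is $\delta>0$ such that*

$$\sup_{G\in\mathcal G_0}\mathsf P_G(B_T(\delta))=O\big(T^{-r/2}(\ln T)^k\big).$$

*If $r=\infty$, then for each $q$ there is $\delta>0$ for which this supremum is $O(T^{-q})$.*

*Proof.* If the first assertion fails, there are $T_j\to\infty$ and $G_j\in\mathcal G_0$ with $\mathsf P_{G_j}(B_{T_j}(1/j))\ge jT_j^{-r/2}(\ln T_j)^k$. On this event the vector $\zeta_{T_j}$ of Lemma 4.1 lies in a set of volume $O((\ln T_j)^k)$. This contradicts the bound for its density. The second assertion follows in the same way from the first part of the lemma. $\square$

For $d=1,2$, let $V_d(\beta)$ be the volume of the centered ball in $\mathbb R^d$ of standard Gaussian measure $\beta$. Put $V_0(\beta)=\beta$.

**Theorem 4.1.** *If $r<\infty$, then*

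$$\alpha_T\asymp T^{-r/2}(\ln T)^k.$$

*If, moreover, only one minimal representation $\mu$ has $k$ pairs, then*

$$\alpha_T\sim V_{r-2k}(\beta)\,(\pi\ln T)^k\prod_{\lambda\in\operatorname{supp}\mu}\Big(\frac{f(\lambda)}{T\mu\{\lambda\}}\Big)^{1/2}.\tag{13}$$

*If $r=\infty$, then $\alpha_T=O(T^{-q})$ for every $q$.*

*Proof.* By Lemma 2.3, for large $L$ and any $\delta>0$ we eventually have $\mathsf P_f(B_T(\delta))\ge\beta$. So Corollary 4.1 gives both upper estimates of order.

Let $r<\infty$, and let $\mu$ be a minimal representation with pairs $\pm\lambda_1,\dots,\pm\lambda_k$. Put $d=r-2k$, and denote the product in (13) by $\Pi_T$.

*Upper bound in (13).* Fix $\beta'\in(\beta,1)$ and a small $\varepsilon$. Reject $H$ when all of the following occur:

- the event $A_T(T^{-1/2+\varepsilon})$;
- the events in part 3) of Lemma 2.3 for $\lambda_1,\dots,\lambda_k$;
- the event that $I\le\ln\ln T$ at the real frequencies;
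- if $d\ge1$, the event that the vector of values of $J/\sqrt f$ at the real atoms of $\mu$ lies in the centered ball of Gaussian measure $\beta'$.

If $d=0$, reject only with probability $\beta'$ when these events occur. By Lemma 2.3, the power tends to $\beta'$.

Take any sequence $G_T\in\mathcal G_0$. Terms for which (9) fails are negligible, so we may apply Lemma 4.1. If it produces $\mu$, then $|\lambda_T-\lambda|\le T^{-1/2+3\varepsilon}$. On the rejection event, the two coordinates of $\zeta_T$ for the $j$th pair then lie in a disc of area $\pi(1+10\varepsilon)f(\lambda_j)\ln T$. The probability of rejection is therefore at most

$$(1+o(1))\,c_w^{-r/2}V_d(\beta')\big(\pi(1+10\varepsilon)\ln T\big)^k\,\Pi_T .$$

If the lemma produces another minimal representation, that one has at most $k-1$ pairs. The probability is then $O(T^{-r/2}(\ln T)^{k-1}\ln\ln T)$, which is negligible. It remains to let $\varepsilon\to0$, $\beta'\to\beta$ and $c_w\to1$.

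*Lower bound.* Uniqueness of $\mu$ is not used here. Let $M=\lfloor T^{1/2}/\ln T\rfloor$. For $u\in\{1,\dots,M\}^k$, obtain $\mu_u$ from $\mu$ by moving $\pm\lambda_j$ to $\pm(\lambda_j+u_j/T)$. The function $v_u=\rho_\mu-\rho_{\mu_u}$ has norm $O(M/T)$ in $C^m[-b-1,b+1]$. By Lemma 3.2,

$$g_u=f+v_u^\sharp\ge f/2,\qquad G_u=g_u\,d\lambda+\mu_u\in\mathcal G_0 .$$

By Lemma 3.1, $K(\mathsf P_f\|\mathsf P_{g_u})\le CM^2/T\to0$. Pinsker's inequality shows that $\mathsf P_{g_u}$ and $\mathsf P_f$ are at total variation distance $o(1)$, uniformly in $u$.

In the notation of Lemma 3.3, a process with spectral measure $G_u$ can be written as

$$\xi_u+h_y+\sum_{j=1}^kh_{\lambda_j,u_j,z_j},\qquad h_y=\sum_{\text{real atoms}}y_\lambda h_\lambda .$$

Here $\xi_u$ has spectral density $g_u$. The $r$ variables $y_\lambda$, $\operatorname{Re}z_j$, $\operatorname{Im}z_j$ are centered normal and independent of each other and of $\xi_u$. Each has variance $T\mu\{\lambda\}/(2\pi f(\lambda))$ at its frequency. Their joint density is $(1-o(1))\Pi_T$ on the set where $|y|\le R$ and all $|z_j|^2\le(1-\varepsilon)\ln T$.

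Let $\mathsf E_f\varphi\ge\beta$. Restrict the integration over $(y,z)$ to that set, replace $\xi_u$ by a process with law $\mathsf P_f$, and average over $u$. Adding an independent process does not increase total variation distance, so Lemma 3.3 removes the $k$ harmonics one after another. Uniformly in $\varphi$, we obtain

$$\sup_{G\in\mathcal G_0}\mathsf E_G\varphi\ge(1-o(1))\,\Pi_T\big(\pi(1-\varepsilon)\ln T\big)^k\Big(\int_{|y|\le R}\mathsf E_f\varphi(\xi+h_y)\,dy-o(1)\Big).$$

For $d=0$ the integral means $\mathsf E_f\varphi$, which is at least $\beta$. For $d\ge1$, part 1) of Lemma 3.3 lets us replace the $h_\lambda$ by an orthonormal system, at the cost of another $o(1)$. By the Cameron–Martin formula, the integral becomes $\mathsf E_f[\varphi\,\ell_R(Z)]$, where $Z$ is standard normal in $\mathbb R^d$ and

$$\ell_R(z)=\int_{|y|\le R}e^{\langle y,z\rangle-|y|^2/2}dy.$$

This function is radial and increasing in $|z|$. Under the condition $\mathsf E_f\varphi\ge\beta$, the expectation is therefore least when $\varphi$ is the indicator that $Z$ lies in the centered ball of Gaussian measure $\beta$. As $R\to\infty$, $\ell_R$ increases to the reciprocal of the standard normal density. So the least value tends to $V_d(\beta)$. Letting $\varepsilon\to0$ completes the proof. $\square$

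For the remaining lower bounds we use the data processing inequality in the form

$$\mathsf E_f\varphi\ge\beta\quad\Longrightarrow\quad\beta\ln(1/\mathsf E_G\varphi)\le K(\mathsf P_f\|\mathsf P_G)+\ln2.\tag{14}$$

**Theorem 4.2.** *Let $a=0$, and suppose that the kernel $\Delta(|t-t'|)$, $0\le t,t'\le b$, is not nonnegative definite. Then $\alpha_T\le e^{-cT}$ for large $T$.*

*If also $\mathcal G_0$ contains a density $g\ge c_0f$, $c_0>0$, with $\int(g/f-1)^2d\lambda<\infty$, then $\ln(1/\alpha_T)\asymp T$. In discrete time this condition holds whenever the Toeplitz matrix of $\rho_0$ is nonsingular.*

*Proof.* Choose rational $t_j\in[0,b]$ and $c_j$ such that $\sum c_ic_j\Delta(|t_i-t_j|)<0$ and $\omega(\lambda)=|\sum c_je^{i\lambda t_j}|^2\le1$. The number $y_0=\int\omega\,dG$ is the same for all $G\in\mathcal G_0$, and $y_0<\int\omega f\,d\lambda$. Take a rational $y$ strictly between these two numbers, and put $Y=\int\omega\min(I,\theta)\,d\lambda$.

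Uniformly over $\mathcal G_0$ we have $\mathsf E_GY\le y_0+o(1)$. By (3), $\mathsf E_fY\ge\int\omega f\,d\lambda-C/\theta-o(1)$. Fix a large integer $\theta$. Since $\rho_G(0)=\rho_0(0)$, Lemma 2.1 gives

$$\sup_{G\in\mathcal G_0}\mathsf P_G\{Y\ge y\}\le2e^{-cT},\qquad\mathsf P_f\{Y\ge y\}\to1 .$$

The lower bound for $\alpha_T$ follows from Lemma 3.1 and (14). In discrete time, take for $g$ the density of the autoregressive extension of $\rho_0$. $\square$

**Theorem 4.3.** *Let time be continuous, $a=0$, and $f\asymp(1+|\lambda|)^{-p}$. Suppose that $\Delta=\rho_{f_1}$ on $[0,b]$ for a spectral density $f_1\asymp(1+|\lambda|)^{-p-s}$ with $s>1/2$. Then, for every $\eta>0$ and all large $T$,*

$$T^{1/(2s)-\eta}\le\ln(1/\alpha_T)\le CT^{1/(2s)}\ln T .$$

*Proof.* We begin with the right-hand inequality. Put $\Lambda=T^{1/(2s)}$ and $n=\lceil6(b+1)\Lambda\rceil$. Let $\mu$ be the $n$-point Gauss quadrature for $f_1\,d\lambda$ on $[-\Lambda,\Lambda]$. It is symmetric, positive, and exact for polynomials of degree less than $2n$. Put

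$$v(\tau)=\int_{-\Lambda}^\Lambda e^{i\lambda\tau}f_1\,d\lambda-\rho_\mu(\tau).$$

Replacing $e^{i\lambda\tau}$ by its Taylor polynomial of degree $n-1$ in each derivative of $v$, we get

$$\|v\|_{C^m[-b-1,b+1]}\le C\Lambda^m\frac{((b+1)\Lambda)^n}{n!}\le C\Lambda^m2^{-n}.$$

Thus $G=(f+f_1\mathbf 1_{\{|\lambda|>\Lambda\}}+v^\sharp)\,d\lambda+\mu$ belongs to $\mathcal G_0$. In Lemma 3.1 we have $X\le CT\Lambda^{1-2s}+o(1)\le C\Lambda$ and $Z\le CT\Lambda^p$. Hence $K(\mathsf P_f\|\mathsf P_G)\le C\Lambda\ln T$, and (14) applies.

For the left-hand inequality, fix rational numbers $0<\kappa<1/(2s)$ and $0<5\varepsilon<\min(\kappa,\frac12-\kappa s)$. Now put $\Lambda=T^\kappa$ and $\theta=T^\varepsilon$. Choose a Schwartz function $0\le\omega\le1$ that is positive on $[-1,1]$ and has Fourier transform supported in $[-b,b]$. For every $G\in\mathcal G_0$,

$$\int\omega(\lambda-x)\,G(d\lambda)=\int\omega(\lambda-x)(f+f_1)\,d\lambda\asymp(1+|x|)^{-p}.\tag{15}$$

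In particular, $G([x-1,x+1])\le C(1+|x|)^{-p}$.

For $1\le j\le n=\lfloor\Lambda/(3\theta)\rfloor$ put $x_j=\Lambda+3j\theta$ and $U_j=[x_j-\theta,x_j+\theta]$. Define $\tilde I=\Lambda^pI$ and

$$Y_j=\int_{U_j}\omega(\lambda-x_j)\min(\tilde I,\theta^3)\,d\lambda,\qquad y_j=\mathsf E_G\int\omega(\lambda-x_j)\tilde I\,d\lambda .$$

By the choice of $\omega$, the numbers $y_j$ are the same for all $G\in\mathcal G_0$.

Let $Y$ be the sum of any $l\ge1$ of the $Y_j$. By (1) and (15), the quantity $\sigma^2$ in Lemma 2.1 for $\Lambda^{-p}Y$ is at most $Cl\theta\Lambda^{-p}/T$. Hence, under $\mathsf P_f$ and under every $\mathsf P_G$ with $G\in\mathcal G_0$,

$$\mathsf P\{|Y-\mathsf EY|>x\}\le2\exp\{-cx^2T/(l\theta^4)\}.\tag{16}$$

Reject $H$ on the event

$$C_T=\Big\{\sup_{U_j}\tilde I\le\theta\ \text{ and }\ Y_j\le y_j-\theta^4T^{-1/2}\ \text{ for all }j\Big\}.$$

Computing $y_j$ from the density $f+f_1$ shows that $\mathsf E_fY_j\le y_j-c\Lambda^{-s}$. Since $\theta^4T^{-1/2}=o(\Lambda^{-s})$, inequality (16) and Lemma 2.3 give $\mathsf P_f(C_T)\to1$.

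Fix $G\in\mathcal G_0$. Call $j$ *heavy* if $\mathsf E_G\tilde I(\lambda_j)\ge\theta^2$ at some $\lambda_j\in U_j$, and *light* otherwise. For light $j$, inequality (3) and the rapid decay of $\omega$ give $\mathsf E_GY_j\ge y_j-C/T$. If at least $n/2$ indices are light, (16) applied to their sum gives $\mathsf P_G(C_T)\le2e^{-cn}$.

Otherwise at least $n/2$ indices are heavy. For each of them, choose the real or imaginary part of $\Lambda^{p/2}J(\lambda_j)$ with variance at least $\theta^2/2$. We have $|\lambda_i\pm\lambda_j|\ge1$ for $i\ne j$. By (1) and (2), the covariances between the chosen variables are $O(T^{-q})$ for every $q$. Their covariance matrix is thus at least $\theta^2/4$ times the identity. On $C_T$ they all lie in $[-\sqrt\theta,\sqrt\theta]$, so $\mathsf P_G(C_T)\le(C\theta^{-1/2})^{n/2}$.

In both cases $\mathsf P_G(C_T)\le2\exp\{-cT^{\kappa-\varepsilon}\}$. It remains to take $\kappa$ close to $1/(2s)$ and $\varepsilon$ small. $\square$

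**Remark 4.2.** The lower bounds do not depend on admitting nonergodic processes into $H$. In Theorems 4.1 and 4.3 they use measures $g\,d\lambda+\mu$ with $g\asymp f$ and $\mu$ finitely supported. For fixed $T\ge b$, convolve $\mu$ with a smooth even probability density of very small support. Then correct the resulting change of $\rho_\mu$ by Lemma 3.2, with $T$ in place of $b$. This gives a process in $H$ with the same law on $[0,T]$ and a spectral density of order $(1+|\lambda|)^{-p}$. So both theorems remain true if $H$ is restricted to such densities, provided no common constants are imposed on them. These densities satisfy the integrability condition used in [1].

We now remove the dependence of the criteria on $f$, by the standard device of dividing the level among countably many tests. Consider the following families of events, each indexed by $T$:

- the events $B_T(\delta)$ with rational $L,\delta$ and with $\rho_f$ replaced by a member of a fixed countable dense subset of $C[0,b]$;
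- if $a=0$, the events $\{Y\ge y\}$ from Theorem 4.2 with rational parameters;
- if time is continuous, $a=0$, and $\mathcal G_0$ contains a density of order $(1+|\lambda|)^{-p}$, the events $C_T$ with rational $0<5\varepsilon<\kappa<1$.

In the last case $p$ is determined by $\rho_0$, as in (15). So these countably many families depend only on $\rho_0$. List them as $(E_T^{(i)})$, $i\ge1$, repeating each infinitely often.

**Criterion 4.1.** Given $0<\gamma<1$, let $T_i$ be the least integer $T\ge i$ for which $E_T^{(i)}$ is defined and

$$\sup_{G\in\mathcal G_0}\mathsf P_G(E_T^{(i)})\le2^{-i}\gamma .$$

Omit $i$ if there is no such $T$. Reject $H$ at the stopping time

$$N_\gamma=\inf\{T_i:\ E_{T_i}^{(i)}\text{ occurs}\}.$$

**Theorem 4.4.** *We have $\mathsf P_G\{N_\gamma<\infty\}\le\gamma$ for all $G\in\mathcal G_0$, and $\mathsf P_f\{N_\gamma<\infty\}=1$ for every regular $f$ with $\Delta\not\equiv0$. As $\gamma\to0$, each fixed quantile of $N_\gamma$ under $\mathsf P_f$ is*

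1. *of order $\gamma^{-2/r}(\ln(1/\gamma))^{2k/r}$ if $r<\infty$;*
2. *$O(\ln(1/\gamma))$ under the first assumption of Theorem 4.2, and of exactly this order under both;*
3. *$(\ln(1/\gamma))^{2s+o(1)}$ under the assumptions of Theorem 4.3.*

*The lower bounds contained in these statements hold for every sequential criterion of level $\gamma$.*

*Proof.* The level is at most $\sum_i2^{-i}\gamma=\gamma$.

Fix $f$ and $\beta<1$. Choose $L$ large, and then a rational $\delta$ such that Corollary 4.1 applies to $B_T(2\delta)$. Take a member of the dense set within $\delta/2$ of $\rho_f$. The corresponding listed event is contained in $B_T(2\delta)$ and has $\mathsf P_f$-probability at least $\beta$ for large $T$. Since its family is repeated, it has an index $i$ so large that this holds for all $T\ge i$. By the corollary, $T_i<\infty$ for every $\gamma$. Thus $\mathsf P_f\{N_\gamma\le T_i\}\ge\beta$. As $\beta$ is arbitrary, the power is one.

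The index $i$ does not depend on $\gamma$. Solving $CT^{-r/2}(\ln T)^k\le2^{-i}\gamma$ for $T$ gives the upper bound in 1). The other two kinds of families give the upper bounds in 2) and 3) in the same way.

Conversely, let a stopping time $N$ have level $\gamma$, and suppose that $\mathsf P_f\{N\le T\}\ge\beta$. Then $\mathbf 1\{N\le T\}$ is a criterion in the sense of Definition 4.1, so $\alpha_T\le\gamma$. Since $\alpha_T$ is nonincreasing, Theorems 4.1–4.3 give the lower bounds. $\square$

## 5. Concluding remarks

When the correlation function is prescribed only on an interval, the optimal error against a regular alternative depends on the positive definite extensions of the difference between the hypothetical and true correlation functions. In discrete time, for lags $0,\dots,b$, it has order $T^{-r/2}(\ln T)^k$ if the Toeplitz matrix of this difference is nonnegative definite of rank $r\ge1$, and it is exponentially small if the matrix is not nonnegative definite. In continuous time the same polynomial law holds on every interval $[a,b]$, and stretched exponential rates also occur when $a=0$.

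We have not found the constant in the exponent in Theorem 4.2, the logarithmic factors in Theorem 4.3, or the constant in Theorem 4.1 when time is discrete, $b$ is even and $r=b+1$. Criterion 4.1 shows that the optimal rates can be attained simultaneously. Its inspection times are defined by suprema over $H$, so practical use would require numerical bounds for these suprema.

## Bibliography

1. Yu. V. Kozachenko and T. V. Fedoryanich, *Estimates for the distribution of the supremum of square-Gaussian stochastic processes defined on noncompact sets*, Theory Probab. Math. Statist. **73** (2006).
2. V. V. Buldygin and Yu. V. Kozachenko, *Metric Characterization of Random Variables and Random Processes*, Amer. Math. Soc., Providence, RI, 2000.
3. Yu. Kozachenko and V. Troshki, *A criterion for testing hypotheses about the covariance function of a stationary Gaussian stochastic process*, arXiv:1503.05379.
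4. H. Xiao and W. B. Wu, *Portmanteau test and simultaneous inference for serial covariances*, Statist. Sinica **24** (2014), 577–599.
5. M. Ge and Y. Liu, *Time-uniform dependent central limit theory*, arXiv:2610.29288.
6. B. Bercu, F. Gamboa and A. Rouault, *Large deviations for quadratic forms of stationary Gaussian processes*, Stochastic Process. Appl. **71** (1997), 75–90.
7. W. Zhang and H. V. Poor, *On minimax robust detection of stationary Gaussian signals in white Gaussian noise*, arXiv:1004.5479.
8. A. Ram and A. Ramdas, *Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$*, arXiv:2604.03218.
9. D. Preinerstorfer and B. M. Pötscher, *On size and power of heteroskedasticity and autocorrelation robust tests*, Econometric Theory **32** (2016), 261–358.
10. U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, Berkeley, 1958.
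11. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.
12. F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. **5** (1994), 663–717.
13. V. I. Bogachev, *Gaussian Measures*, Amer. Math. Soc., Providence, RI, 1998.
14. I. A. Ibragimov and Yu. A. Rozanov, *Gaussian Random Processes*, Springer, New York, 1978.
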